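# A remark on almost-Euclidean sections and optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Castro derived oracle inequalities for the lasso and the Dantzig selector from two parameters of the design: the distortion of its kernel and its smallest singular value. An almost-Euclidean section of the $\ell_1$-ball supplies only the kernel. We ask how good the best normalized design with that kernel is. For sections of codimension $n$ and distortion $\delta$ in $\mathbb R^p$, the worst-case loss in minimax risk has exact order $\delta\sqrt{n/p}$. Thus a section of optimal distortion can lose a factor $\sqrt{\log(p/n)}$, whatever the design and the estimator. Our main result is that this loss can always be removed by discarding coordinates. For each fixed $\theta>0$, every section of optimal distortion contains, on at least $p^{1-\theta}n^\theta$ coordinates, the kernel of a normalized design with oracle inequalities of optimal order. In general, the number of coordinates must be reduced by a power of $p/n$.

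*Keywords:* lasso; Dantzig selector; distortion; minimax risk; column selection; $M$-ellipsoid.

## 1. Introduction

Sparse regression draws many of its tools from the geometry of high-dimensional convex bodies. In the basic model one observes
$$y=X\beta^\star+\varepsilon ,$$
with a known design $X\in\mathbb R^{n\times p}$, an unknown target $\beta^\star\in\mathbb R^p$, and noise $\varepsilon\sim\mathcal N(0,\sigma^2\,\mathrm{Id})$. Throughout, $1\le n<p$. Multiplying $X$ by a large number would suppress the noise, so we restrict attention to *normalized* designs, whose columns satisfy $\|X_i\|_2\le1$.

The two standard estimators, with tuning parameter $\lambda>0$, are the lasso [Ti] and the Dantzig selector [CT]:
$$\beta^\ell\in\arg\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1,\qquad 
\beta^d\in\arg\min\big\{\|\beta\|_1:\ \|X^\top(y-X\beta)\|_\infty\le\lambda\big\}.$$
The letters $c,C$ denote positive universal constants that may change from line to line. Constants with a subscript are fixed.

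### 1.1. Our goal

We measure the quality of a design by its minimax risk over $s$-sparse targets,
$$\mathcal R_s(X)=\inf_{\hat\beta}\ \sup_{|\mathrm{Supp}(\beta^\star)|\le s}\mathbb E\|\hat\beta-\beta^\star\|_1 .$$
No normalized design has a risk of smaller order than
$$\sigma s\sqrt{\log(p/s)};\tag{1}$$
see [RWY, CD] and Lemma A.3. Suitably scaled Gaussian designs attain this benchmark for $s$ up to order $n/\log(ep/n)$.

Without noise, the success of $\ell_1$-minimization depends only on $\ker X$, and it is guaranteed when this kernel is almost Euclidean [KT]. De Castro [dC] proposed using such subspaces in the noisy problem too. However, a subspace determines a design only up to left multiplication by an invertible matrix, and that choice changes the risk. This leads to two questions.

*Is a section of optimal distortion always the kernel of an optimal design? If not, does it always contain such a kernel, on a large set of coordinates?*

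We show that the first answer is no and the second is yes.

### 1.2. Framework

**Definition 1.1.** Let $1\le k\le p$. A subspace $\Gamma\subset\mathbb R^p$ is an *$(n,k)$-section* if it has codimension $n$ and
$$\|\gamma\|_2\le\|\gamma\|_1/\sqrt k\qquad\text{for all }\gamma\in\Gamma. \tag{2}$$

Equivalently, the distortion of $\Gamma$ is at most $\delta=\sqrt{p/k}$. Our results are expressed through the ratio
$$L=\frac nk=\frac{n\delta^2}{p}.$$
By the theorems of Kashin [Ka] and Garnaev–Gluskin [GG], the smallest possible $L$ has order $\min\{n,\log(ep/n)\}$. A section is called *optimal* when $L$ has this order.

For $J\subset[p]=\{1,\dots,p\}$, let $\Gamma_J=\Gamma\cap\mathbb R^J$ be the set of vectors of $\Gamma$ supported in $J$. If $\Gamma=\ker A$, then $\Gamma_J$ is the kernel of the column submatrix $A_J$.

### 1.3. The Universal Distortion Property of a section

**Definition 1.2** ([dC]). Let $0<\kappa_0<1/2$. A matrix $X$ satisfies $\mathrm{UDP}(S_0,\kappa_0,\Delta)$ if, for every vector $\gamma$ and every set $S$ of $s\le S_0$ coordinates,
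$$\|\gamma_S\|_1\le\Delta\sqrt s\,\|X\gamma\|_2+\kappa_0\|\gamma\|_1 .$$

If $\ker X$ is an $(n,k)$-section, this holds with $S_0=\kappa_0^2k$ and $\Delta=2\delta/\rho_n$, where $\rho_n$ is the smallest singular value of $X$ [dC, Theorem 1.2].

For a normalized design $\rho_n^2\le p/n$, so this value of $\Delta$ is at least $2\sqrt L$. It can be much larger. For instance, if $\Gamma\subset\{\gamma_1=0\}$, every normalized design with kernel $\Gamma$ has $\rho_n\le1$. We first observe that a good choice of design makes the singular value unnecessary.

**Theorem 1.1.** *Every $(n,k)$-section is the kernel of a normalized $X\in\mathbb R^{n\times p}$ such that*
$$\|\gamma\|_2\le\frac{\|\gamma\|_1}{\sqrt k}+(1+\sqrt L)\,\|X\gamma\|_2\qquad\text{for all }\gamma\in\mathbb R^p. \tag{3}$$
*In particular, $X$ satisfies $\mathrm{UDP}(\kappa_0^2k,\kappa_0,1+\sqrt L)$ for all $0<\kappa_0<1/2$.*

Even for an optimal section, this $\Delta$ grows with $p/n$. Our main theorem makes $\Delta$ bounded by selecting coordinates.

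**Theorem 1.2.** *Let $\Gamma\subset\mathbb R^p$ be an $(n,k)$-section and let $0<u\le L$. There are a set $J\subset[p]$ with $|J|\ge e^{-u}p$ and a normalized $X\in\mathbb R^{n\times J}$ with kernel $\Gamma_J$ such that, for all $0<\kappa_0<1/2$, the matrix $X$ satisfies $\mathrm{UDP}(S_0,\kappa_0,\Delta)$ with*
$$S_0=c\,\kappa_0^2\,k\qquad\text{and}\qquad \Delta=C\Big(\frac{L}{\kappa_0^2\,u}\Big)^{7/2}.$$

So $\Delta$ is bounded as soon as $u$ is a fixed fraction of $L$, and the sparsity level remains of order $k$. The next theorem shows that $u$ cannot be of smaller order. Its case $u=0$ shows that Theorem 1.1 is sharp.

**Theorem 1.3.** *There is a universal $c_\star>0$ with the following property. Let $0\le u\le L\le n$ satisfy*
$$1+u\log(eL/u)\ \le\ c_\star\log(p/n)\ \le\ c_\star^2L, \tag{4}$$
*where the left side equals $1$ if $u=0$. Then there is an $(n,n/L)$-section $\Gamma\subset\mathbb R^p$ for which the following holds.*

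*Let $|J|\ge e^{-u}p$. Let $X=YD$ be normalized, where $Y$ has columns indexed by $J$ and vanishes on $\Gamma_J$, and $D$ is diagonal. Then there are at least $c|J|$ vectors $z$, with disjoint supports of size at most two, such that*
$$\|z\|_1=1\qquad\text{and}\qquad\|Xz\|_2\le C\sqrt{(1+u)/L}. \tag{5}$$
*In particular, if $X$ satisfies $\mathrm{UDP}(S_0,\kappa_0,\Delta)$ with $S_0\ge2$, then $\Delta\ge c\sqrt{L/(1+u)}$.*

*Remark.* The matrix $Y$ may have any number of rows. The factor $D$ shows that standardizing or reweighting the columns does not remove the obstruction, even though this changes the kernel.

## 2. Oracle inequalities

We give the consequences for the lasso and the Dantzig selector first, and then turn to arbitrary estimators.

**Theorem 2.1.** *Let $p\ge2n$, $a\ge1$ and $0<\theta\le1$. Let $\Gamma$ be an $(n,k)$-section with $k=n/(a\log(p/n))$, and put*
$$\Delta=C(a/\theta)^{7/2},\qquad\lambda=8\sigma\sqrt{\log p}.$$
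*There are a set $J$ with $|J|\ge p^{1-\theta}n^\theta$ and a normalized $X\in\mathbb R^{n\times J}$ with kernel $\Gamma_J$ such that the following holds for every $\beta^\star\in\mathbb R^J$. With probability at least $1-1/p$, both $\hat\beta=\beta^\ell$ and $\hat\beta=\beta^d$ satisfy*
$$\|\hat\beta-\beta^\star\|_1\le16\big(\lambda\Delta^2s+\|\beta^\star_{S^c}\|_1\big),\qquad
\|X\hat\beta-X\beta^\star\|_2\le4\lambda\Delta\sqrt s+\frac{\|\beta^\star_{S^c}\|_1}{\Delta\sqrt s} \tag{6}$$
*for all $S\subset J$ of size $1\le s\le ck$.*

✦ Fix $a$ and $\theta\le1/2$, and suppose that $p\ge n^2$. Then $\log(|J|/s)\ge\frac14\log p$. For sparse targets, the first bound in (6) therefore has the order of the benchmark (1) for $|J|$ columns. It holds in the same sparsity range as for Gaussian designs, and the only hypothesis is the distortion of $\Gamma$.

### 2.1. Results for arbitrary estimators

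**Theorem 2.2.** *(i) For $1\le s\le k/8$, the design of Theorem 1.1 satisfies*
$$\mathcal R_s(X)\le C\sqrt L\;\sigma s\sqrt{\log(p/s)} .$$
*(ii) For $2\le s\le n$, every design $X$ as in Theorem 1.3 satisfies*
$$\mathcal R_s(X)\ge c\sqrt{\frac L{1+u}}\;\sigma s\sqrt{\log(p/s)} .$$

✦ Take $u=0$. If $p\ge Cn$, $k\le cn/\log(p/n)$ and $2\le s\le k/8$, we obtain
$$\sup_{\Gamma}\ \inf_{X}\ \mathcal R_s(X)\ \asymp\ \delta\sqrt{\frac np}\cdot\sigma s\sqrt{\log(p/s)} .$$
Here $\Gamma$ ranges over the $(n,k)$-sections and $X$ over the normalized designs with kernel $\Gamma$. In particular, some optimal sections miss (1) by a factor of order $\sqrt{\log(p/n)}$, for every design and every estimator.

✦ Take $L=c_\star^{-1}\log(p/n)\le n$ and $u=\theta\log(p/n)$. Condition (4) holds when $\theta$ is small and $p/n$ is large. The loss is then at least
$$c\min\{\theta^{-1},\log(p/n)\}^{1/2}.$$
Hence the constants of Theorem 2.1 cannot stay bounded as $\theta\to0$. Keeping a fixed proportion of the columns, or even a proportion $(n/p)^{o(1)}$, is not possible in general.

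## 3. An overview of related results

### 3.1. The standard conditions

Let $\phi(s,b)$ be the compatibility constant [vdGB] and $\kappa(s,b)$ the restricted eigenvalue [BRT], both taken over the cones $\|\gamma_{S^c}\|_1\le b\|\gamma_S\|_1$ with $|S|\le s$.

- **Compatibility.** UDP gives $\phi(S_0,b)\ge(1-(1+b)\kappa_0)/\Delta$. For fixed $b$ and $u\asymp L$, Theorem 1.2 therefore produces a compatibility constant bounded away from zero.
- **Restricted eigenvalue.** Inequality (3) gives $\kappa(s,b)\ge1/(2+2\sqrt L)$ for $s\le k/(2+2b)^2$. By (5), this order cannot be improved in general.
- **Restricted isometry.** By (5), every matrix $YD$ of the form in Theorem 1.3 has restricted isometry constant of order two at least $1-C(1+u)/L$.

### 3.2. The results

The following table concerns optimal sections with $p/n$ large, at sparsity level of order $n/\log(p/n)$.

| Reference | Applies to | Columns kept | $\Delta$ |
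|---|---|---|---|
| [dC] | every design | $p$ | $2\delta/\rho_n$ |
| Theorem 1.1 | every section, best design | $p$ | $\lesssim\sqrt{\log(p/n)}$ |
| Theorem 1.3 | some section, every design | $p$ | $\gtrsim\sqrt{\log(p/n)}$ |
| Theorem 1.2 | every section, best design | $p^{1-\theta}n^\theta$ | $\lesssim\theta^{-7/2}$ |
| Theorem 1.3 | some section, every design | $p^{1-\theta}n^\theta$, $\theta$ small | $\gtrsim\min\{\theta^{-1},\log(p/n)\}^{1/2}$ |

The closest earlier work is by Cahill, Chen and Wang [CCW]. With $n\gtrsim s\log^4p$ rows, they construct a kernel that has the null space property of order $s$ but is shared by no matrix with a small restricted isometry constant of order $2s$. Theorem 1.3 gives a separation for kernels of optimal distortion. It already appears at sparsity two, survives rescaling and deletion of columns, and yields a lower bound for every estimator.

Cahill and Mixon [CM] characterize robust $\ell_1$-recovery by a width property of the matrix, which is not determined by its kernel. Restricted invertibility [BT, NY] selects at most $n$ columns, whereas Theorem 1.2 keeps a highly underdetermined system. We know of no earlier result that extracts an optimal design from optimal distortion alone.

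The proofs borrow the following ideas.

- Theorem 1.1 is de Castro's argument carried out in John's position, that is, with the weights of Kiefer and Wolfowitz [KW].
- Lemma A.1 combines Pisier's regular $M$-position [Pi] with the logarithmic Laplace transform, used as in Klartag's work on the slicing problem [Kl]. Covering a body by few ellipsoids through Pisier's theorem, and absorbing a translation into a centered ellipsoid, appear in [KPZ].
- Random selection followed by a second, deterministic extraction is the scheme of [BT].
- Sections given by randomly perturbed matrices were studied through Gaussian widths in [BdA].

*Remark.* We do not determine the right exponent of $L/u$, which lies between $1/2$ and $7/2$. The proof of Theorem 1.2 gives no efficient algorithm for finding $J$. We also do not know whether the selected design can be given a restricted eigenvalue bounded away from zero.

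## Appendix A. Proofs

Write $N(K,K')$ for the least number of translates of $K'$ that cover $K$. Write $K^\circ$ for the polar of $K$ and $\|\cdot\|_K$ for its gauge. We use two groups of known results.

**(P)** (Pisier [Pi, Chapter 7].) Every symmetric convex body in $\mathbb R^n$ has an invertible linear image $K$ such that, for all $t\ge1$,
$$\max\big\{N(K,tB_2^n),\ N(B_2^n,tK),\ N(K^\circ,tB_2^n),\ N(B_2^n,tK^\circ)\big\}\le e^{Cn/t}.$$

**(G)** (See [Go, DS].) Let $Z$ be an $n\times d$ standard Gaussian matrix.

- A $1$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- If $d\ge n$, the expected smallest and largest singular values of $Z$ lie in $[\sqrt d-\sqrt n,\sqrt d+\sqrt n]$.
- If $\Omega$ is a closed set of unit vectors, then $\mathbb E\min_{x\in\Omega}\|Zx\|_2\ge\sqrt{n-1}-w(\Omega)$. Here $w(\Omega)=\mathbb E\max_{x\in\Omega}\langle g,x\rangle$ for a standard Gaussian vector $g$.

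### Proof of Theorem 1.1

Let $A\in\mathbb R^{n\times p}$ have kernel $\Gamma$. Among the nonnegative diagonal matrices of trace $n$, let $W=\mathrm{Diag}(w_i)$ maximize $\det(AWA^\top)$. Set $X=(AWA^\top)^{-1/2}A$, so that $XWX^\top=\mathrm{Id}$.

The derivative of $\log\det(AWA^\top)$ in the feasible direction $ne_ie_i^\top-W$ equals $n\|X_i\|_2^2-n$. It is nonpositive, so $X$ is normalized. Since $\sum_i w_i\|X_i\|_2^2=n=\sum_i w_i$, we have $\|X_i\|_2=1$ whenever $w_i>0$. Then $w_iX_iX_i^\top\preceq\mathrm{Id}$ gives $w_i\le1$.

Given $\gamma$, put $x=W^{1/2}X^\top X\gamma$ and $z=W^{1/2}x$. We have
$$Xz=X\gamma,\qquad\|x\|_2=\|X\gamma\|_2,\qquad\|z\|_2\le\|x\|_2,\qquad\|z\|_1\le\sqrt n\,\|x\|_2 .$$
Applying (2) to $\gamma-z\in\Gamma$ gives
$$\|\gamma\|_2\le\frac{\|\gamma\|_1+\|z\|_1}{\sqrt k}+\|z\|_2,$$
and (3) follows. UDP is then a consequence of $\|\gamma_S\|_1\le\sqrt s\,\|\gamma\|_2$. ∎

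### Proof of Theorem 1.2

The Euclidean structure of the design comes from the following lemma.

**Lemma A.1.** *Let $K\subset\mathbb R^n$ be a symmetric convex body, let $A_1,\dots,A_p\in K$, and let $0<v\le n$. There is a centered ellipsoid $\mathcal E$ such that*

1. *$\log N(\mathcal E,t^3K)\le C_1n/t$ for all $t\ge1$, where $C_1\ge1$ is universal;*
2. *$\|A_i\|_{\mathcal E}\le8\sqrt{n/v}$ for at least $e^{-2v}p/2$ indices $i$.*

*Proof.* The statement is invariant under invertible linear maps, so we may assume that $K$ satisfies (P). Define
$$\Lambda(\xi)=\frac1v\log\sum_{j}e^{v\langle A_j,\xi\rangle},\qquad \pi_i(\xi)=\frac{e^{v\langle A_i,\xi\rangle}}{\sum_je^{v\langle A_j,\xi\rangle}} .$$
The gradient and the Hessian of $\Lambda$ are
$$b=\sum_i\pi_iA_i\in K,\qquad H=v\sum_i\pi_i(A_i-b)(A_i-b)^\top .$$
For $\xi\in K^\circ$, every $\pi_i(\xi)$ is at most $e^{2v}/p$.

Let $t\ge1$. By (P) we have $N(K,t^2K^\circ)\le e^{Cn/t}$. Hence
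$$\mathrm{vol}(K^\circ+t^{-3}K)\le e^{Cn/t}(1+1/t)^n\,\mathrm{vol}(K^\circ).$$
The map $\xi\mapsto\xi+t^{-3}\nabla\Lambda(\xi)$ is the gradient of a strictly convex function, so it is injective. It sends $K^\circ$ into $K^\circ+t^{-3}K$. Let $\xi$ be uniform on $K^\circ$. The change of variables formula and Jensen's inequality give
$$\mathbb E\log\det\big(\mathrm{Id}+t^{-3}H(\xi)\big)\le Cn/t .$$
Thus the eigenvalues $\mu_j$ of $H(\xi)$ satisfy $\mathbb E\,|\{j:\mu_j\ge t^3\}|\le Cn/t$, and
$$\mathbb E\sum_j\mu_j^{1/4}\le n+Cn\int_1^\infty x^{-4/3}\,dx\le Cn .$$

Fix $\xi\in K^\circ$ with $\sum_j\mu_j^{1/4}\le Cn$, and set
$$\mathcal E_0=(\mathrm{Id}+H)^{1/2}B_2^n,\qquad \mathcal E=\tfrac13(\mathrm{Id}+H+bb^\top)^{1/2}B_2^n .$$
A comparison of support functions shows that
$$\mathcal E_0\cup\{b\}\subset3\mathcal E\subset\mathcal E_0+[-b,b]\subset\mathcal E_0+K. \tag{A.1}$$

*First assertion.* The semi-axes $\alpha_j=(1+\mu_j)^{1/2}$ of $\mathcal E_0$ satisfy $\sum_j\sqrt{\alpha_j}\le Cn$. Let $F$ be the span of the axes with $\alpha_j>t^2$. Then $\mathcal E_0\subset(\mathcal E_0\cap F)+t^2B_2^n$.

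By comparison of volumes in $F$, the set $\mathcal E_0\cap F$ has a $t^2$-net with at most $\prod_{\alpha_j>t^2}(3\alpha_j/t^2)$ points. Since $\log(3x)\le2\sqrt x$ for $x\ge1$,
$$\log N(\mathcal E_0,2t^2B_2^n)\le\frac2t\sum_j\sqrt{\alpha_j}\le\frac{Cn}t .$$
Together with (P), this gives $\log N(\mathcal E_0,2t^3K)\le Cn/t$. By (A.1), $N(\mathcal E,t^3K)\le N(\mathcal E_0,2t^3K)$.

*Second assertion.* We have
$$\sum_i\pi_i\|A_i-b\|_{\mathcal E_0}^2=\frac1v\,\mathrm{Trace}\big((\mathrm{Id}+H)^{-1}H\big)\le\frac nv .$$
So the indices with $\|A_i-b\|_{\mathcal E_0}^2\le2n/v$ have $\pi$-mass at least $1/2$. There are therefore at least $e^{-2v}p/2$ of them. For each one, (A.1) gives $\|A_i\|_{\mathcal E}\le3(1+\sqrt{2n/v})\le8\sqrt{n/v}$. ∎

We now prove the theorem. Let $A\in\mathbb R^{n\times p}$ have kernel $\Gamma$. Two cases are immediate.

- If $u<64$, then $1+\sqrt L\le9\sqrt{L/u}$, and Theorem 1.1 applies with $J=[p]$.
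- If $e^{-u}p\le n$, let $J$ index $n$ linearly independent columns of $A$. Then $\Gamma_J=\{0\}$, and the identity matrix satisfies UDP with $\Delta=1$.

From now on $e^{-u}p>n$ and $v:=u/4\ge16$. Note that $kv\le n$.

Apply Lemma A.1 to $K=AB_1^p$ and the columns of $A$. Choose an invertible matrix $T$ with $\|Tx\|_2=\frac18\sqrt{v/n}\,\|x\|_{\mathcal E}$ for all $x$, and put $X=TA$. The set $J_0=\{i:\|X_i\|_2\le1\}$ has at least $e^{-2v}p/2$ elements. The required design will be $X_J$ for some $J\subset J_0$. Any such matrix is normalized and has kernel $\Gamma_J$.

**Step 1: a net.** For each integer $1\le m\le k$, put
$$t_m=\frac{8C_1n}{mv}\ge1,\qquad r_m=\frac{m}{256\,t_m^3}\sqrt{\frac vn}=c_2\sqrt m\,\Big(\frac{mv}n\Big)^{7/2},$$
$$\mathcal T_m=\big\{\gamma\in\mathbb R^p:\ \|\gamma\|_1\le\sqrt{mk}/32,\ \ \|X\gamma\|_2\le r_m\big\}.$$
Then $A\mathcal T_m\subset\frac m{32t_m^3}\mathcal E$. By Lemma A.1, this set is covered by at most $e^{mv/8}$ translates of $\frac m{32}K$. Hence there is a set $\mathcal N_m\subset\mathcal T_m$ of size at most $e^{mv/8}$ such that each $\gamma\in\mathcal T_m$ has some $z\in\mathcal N_m$ with $A(\gamma-z)\in\frac m{16}K$.

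For such a pair, write $\gamma-z=g+h$ with $g\in\Gamma$ and $\|h\|_1\le m/16$. Then $\|g\|_1\le\sqrt{mk}/8$, and (2) gives $\|g\|_2\le\sqrt m/8$. So each of $g$ and $h$ has at most $m/4$ coordinates of modulus at least $1/4$. Therefore
$$|\{i:|\gamma_i-z_i|\ge1/2\}|\le m/2. \tag{A.2}$$

**Step 2: random selection.** We claim that there is a set $R\subset J_0$, with $|R|\ge9e^{-u}p$, such that

$(\ast)$ for every $m\le k$, no vector of $\mathcal T_m$ supported in $R$ has $m$ coordinates of modulus at least $1$.

Put each element of $J_0$ in $R$ independently with probability $\eta=e^{-v}/4$. Suppose that $\gamma$ violates $(\ast)$. Take $z\in\mathcal N_m$ as in (A.2), and let $U_z=\{i:|z_i|\ge1/2\}$.

By (A.2), at least $m/2$ of the large coordinates of $\gamma$ lie in $U_z$. Since $\gamma$ vanishes outside $R$, (A.2) also bounds the size of $U_z\setminus R$. Thus
$$|U_z\cap R|\ge m/2\ge|U_z\setminus R| .$$
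For fixed $z$, this event requires that $|U_z|\ge m/2$ and that $R$ contain at least half of $U_z$. Its probability is then at most $2^{|U_z|}\eta^{|U_z|/2}\le e^{-mv/4}$. The nets do not depend on $R$, so $(\ast)$ fails with probability at most
$$\sum_{m\ge1}e^{mv/8}e^{-mv/4}<1/4.$$

Moreover, $\mathbb E|R|\ge e^{-3v}p/8\ge18e^{-u}p\ge18$. By Chebyshev's inequality, $|R|\ge\frac12\mathbb E|R|$ with probability greater than $1/2$. This proves the claim. Fix such a set $R$.

**Step 3: deletion.** Let $m\le k$ be a power of two, $m=1$ included. Call a nonempty set $S\subset R$ with $|S|\le m$ *$m$-weak* if some $\gamma$ supported in $R$ satisfies
$$\min_{i\in S}|\gamma_i|\ge1,\qquad\|\gamma\|_1\le\frac{|S|}{160}\sqrt{\frac km},\qquad\|X\gamma\|_2^2\le\frac{|S|\,r_m^2}{25\,m}. \tag{A.3}$$
Let $D_m$ be the union of a maximal family of disjoint $m$-weak sets. We claim that $|D_m|<4m$.

Otherwise, some subfamily $S_1,\dots,S_q$ has a union $U$ with $4m\le|U|<5m$. Let $\gamma^1,\dots,\gamma^q$ be the corresponding vectors. Put $\gamma=\sum_j\zeta_j\gamma^j$, where the $\zeta_j$ are independent uniform signs. Then
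$$\|\gamma\|_1\le\sqrt{mk}/32\qquad\text{and}\qquad\mathbb E\|X\gamma\|_2^2\le r_m^2/5.$$
So $\gamma\in\mathcal T_m$ with probability at least $4/5$.

Fix $i\in S_j$ and all the signs except $\zeta_j$. At least one value of $\zeta_j$ gives $|\gamma_i|\ge1$. The proportion of $i\in U$ with $|\gamma_i|\ge1$ therefore has mean at least $1/2$. Hence it is at least $1/4$ with probability at least $1/3$. Since $4/5+1/3>1$, some choice of signs contradicts $(\ast)$, which proves the claim.

Set $J=R\setminus\bigcup_mD_m$. Fewer than $8k\le8e^{-u}p$ indices have been removed, so $|J|\ge e^{-u}p$. By maximality, $J$ contains no $m$-weak set.

**Step 4: summation.** Let $\gamma$ be supported in $J$, and let $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$ be the moduli of its coordinates. Suppose that $l\le m$ and $\gamma_{(l)}>0$. The vector $\gamma/\gamma_{(l)}$ must fail (A.3) for the set of its $l$ largest coordinates. Hence, for every power of two $m\in[l,k]$,
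$$\gamma_{(l)}\le\frac{160}l\sqrt{\frac mk}\,\|\gamma\|_1+\frac5{c_2\sqrt l}\Big(\frac n{mv}\Big)^{7/2}\|X\gamma\|_2 . \tag{A.4}$$

Let $S_0=\kappa_0^2k/(2\cdot2560^2)$ and $1\le l\le s\le S_0$. Choose the power of two $m$ with
$$S_0(l/s)^{1/8}\le m<2S_0(l/s)^{1/8}.$$
It lies in $[l,k]$, so (A.4) gives
$$\gamma_{(l)}\le s^{-1/16}\,l^{-15/16}\Big[160\sqrt{\frac{2S_0}k}\,\|\gamma\|_1+\frac{5\sqrt s}{c_2}\Big(\frac n{S_0v}\Big)^{7/2}\|X\gamma\|_2\Big].$$
Since $\sum_{l\le s}l^{-15/16}\le16s^{1/16}$, we conclude that
$$\sum_{l\le s}\gamma_{(l)}\le\kappa_0\|\gamma\|_1+\frac{80}{c_2}\Big(\frac n{S_0v}\Big)^{7/2}\sqrt s\,\|X\gamma\|_2 .$$
Finally, $n/(S_0v)=CL/(\kappa_0^2u)$, so this is the required property. ∎

### Proof of Theorem 1.3

We need a Gaussian estimate that holds on all large sets of columns at once. Below, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ denote the Frobenius and operator norms.

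**Lemma A.2.** *There is a universal $c_0\in(0,1)$ with the following property. Let $1\le r\le n$ be an integer, $\eta=e^{-2c_0r}$ and $d\ge128n/\eta$. With probability at least $1-2e^{-2n}$, a standard Gaussian matrix $Z\in\mathbb R^{n\times d}$ satisfies*
$$\tfrac14|I|\,\|T\|_F^2\le\sum_{i\in I}\|TZ_i\|_2^2\le\tfrac94|I|\,\|T\|_F^2$$
*for all $I\subset[d]$ with $|I|\ge\eta d$ and all matrices $T$ with $\|T\|_F^2\ge r\|T\|_{op}^2$.*

*Proof.* By averaging over subsets, it suffices to treat $|I|=M:=\lceil\eta d\rceil$. For $T\neq0$, the matrix $rT^\top T/\|T\|_F^2$ has trace $r$ and eigenvalues in $[0,1]$. It is therefore a convex combination of orthogonal projections of rank $r$. So it suffices to treat such projections $P$.

Fix $I$. The functions $\min_P\|PZ_I\|_F$ and $\max_P\|PZ_I\|_F$ are $1$-Lipschitz. By (G), their means lie in $[\frac34,\frac54]\sqrt{rM}$. Hence both functions lie in $[\frac12,\frac32]\sqrt{rM}$, except with probability $2e^{-rM/32}$.

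Let $h$ be the binary entropy function, with natural logarithms. Since $h(x)/x$ decreases, $\log\binom dM\le Mh(\eta)/\eta$. The ratio $h(\eta)/\eta$ is at most $1+2c_0r$, and for each fixed $r$ it tends to $0$ with $c_0$. For $c_0$ small enough, it is thus at most $r/64$ for every $r\ge1$. The union bound over $I$ leaves a failure probability of at most $2e^{-rM/64}\le2e^{-2n}$. ∎

**Step 1: the construction.** Put $k=n/L$ and
$$r=\lfloor u/c_0\rfloor+1,\qquad\eta=e^{-2c_0r},\qquad N=\lceil256n/\eta\rceil,\qquad\tau^2=\frac{128\log(64N/n)}L .$$
Then $\eta\le e^{-u-c_0}$, $N\le Cne^{2u}$, and
$$128(1+u)/L\le\tau^2\le C(1+u)/L.$$
For $c_\star$ small enough, (4) implies that $n$ and $p/n$ exceed any prescribed constant. It also implies $r\le n$, $\tau\le1$ and $128\log(64p/n)\le L$.

Set $W=2rN(3/\tau)^{r-1}$ and $c_3=(1-e^{-c_0})/2$. The bounds above give
$$e^uW\le n\exp\big(C(1+u\log(eL/u))\big)\le n(p/n)^{Cc_\star}.$$
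After decreasing $c_\star$, we may therefore assume that
$$2N\le W\le c_3e^{-u}p/4. \tag{A.5}$$

Partition $[p]$ into $\lceil p/N\rceil$ blocks with sizes between $N/2$ and $N$. Choose a map $f:[p]\to[N]$ that is injective on each block. Let $G\in\mathbb R^{n\times N}$ and $G'\in\mathbb R^{n\times p}$ be independent standard Gaussian matrices, and define
$$A_i=G_{f(i)}+\tau G'_i,\qquad\Gamma=\ker A .$$
The columns of $A$ thus form $N$ clusters. Almost surely, $\Gamma$ has codimension $n$.

For each block $I$, the matrix $A_I/\sqrt{1+\tau^2}$ is standard Gaussian. There are at most $p/n\le e^n$ blocks. So, except with probability $4e^{-n}$, the conclusion of Lemma A.2 holds for $G'$ and for all these matrices.

**Step 2: the distortion.** Suppose that $\gamma\in\Gamma$ violates (2). Define $x_j=\sum_{f(i)=j}\gamma_i$ and $x'=\tau\gamma$, and scale $\gamma$ so that $(x,x')$ is a unit vector. Then $Gx+G'x'=0$, and $(x,x')$ belongs to
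$$\Omega=\big\{(x,x'):\ \|x\|_2^2+\|x'\|_2^2=1,\ \ \|x\|_1\le\sqrt k/\tau,\ \ \|x'\|_1\le\sqrt k\big\}.$$

For $g,x\in\mathbb R^d$ with $\|x\|_2\le1$, and $t\ge0$, we have
$$\langle g,x\rangle\le t\|x\|_1+\Big(\sum_j(|g_j|-t)_+^2\Big)^{1/2}.$$
A standard Gaussian variable satisfies $\mathbb E(|g_j|-t)_+^2\le e^{-t^2/2}$. Taking $t^2=2\log(64d/n)$ with $d=N$ and with $d=p$ gives
$$w(\Omega)\le\frac{\sqrt{2k\log(64N/n)}}\tau+\sqrt{2k\log(64p/n)}+\frac{\sqrt n}4\le\frac{\sqrt n}2 .$$
By (G), the kernel of $[G\ G']$ meets $\Omega$ with probability at most $e^{-n/32}$. We can therefore fix a realization for which $\Gamma$ is an $(n,k)$-section and the estimates of Step 1 hold.

**Step 3: nearly parallel columns.** Let $J$ and $X=YD$ be as in the statement. Since $Y$ vanishes on $\ker A_J$, we have $Y=TA_J$ for some matrix $T$. Adding zero rows if necessary, we may assume that $T$ has at least $n$ rows. Each $X_i$ is a multiple of $TA_i$, which is the only fact about $D$ that we use.

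Let $J'$ consist of the $\lceil e^{-c_0}|J|\rceil$ indices of $J$ with the smallest values of $\|TA_i\|_2$, and let $J''=J\setminus J'$. Then $|J'|\ge\eta p$ and $|J''|\ge c_3|J|$.

If $TA_i=0$ on $J'$, the vectors $e_i$ with $i\in J'$ satisfy (5). Otherwise, rescale $T$ so that
$$\|TA_i\|_2\le1\ \text{ on }J',\qquad\|TA_i\|_2\ge1\ \text{ on }J''.$$
Let $t_1\ge\dots\ge t_n$ be the singular values of $T$. Obtain $T_0$ by replacing each $t_j$ with $\min\{t_j,t_r\}$, and put $T_1=T-T_0$. Then
$$\mathrm{rank}\,T_1\le r-1,\qquad\|T_0\|_F^2\ge r\|T_0\|_{op}^2,\qquad\|T_0x\|_2\le\|Tx\|_2\ \text{ for all }x.$$

Some block $I$ satisfies $|J'\cap I|\ge\eta|I|$. The lower estimate of Lemma A.2 on $J'\cap I$ gives $\|T_0\|_F\le2$. The upper estimate for $G'$ then gives
$$\sum_{i\in J}\|T_0G_i'\|_2^2\le9|J|.$$
Call $i\in J''$ *good* if $\|T_0G_i'\|_2^2\le18/c_3$. There are at least $c_3|J|/2$ good indices.

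For $j\in[N]$, let $V_j$ be an $r$-dimensional subspace containing $T_0G_j$ and the range of $T_1$. We have
$$TA_i=\big(T_0G_{f(i)}+T_1A_i\big)+\tau T_0G_i' ,$$
and the term in parentheses lies in $V_{f(i)}$. So for good $i$, the unit vector $\nu_i=TA_i/\|TA_i\|_2$ is within $C\tau$ of $V_{f(i)}$. It is then also within $C\tau$ of the unit sphere of $V_{f(i)}$.

By comparison of volumes, this sphere has a $\tau$-net of size at most
$$\frac{(1+\tau/2)^r-(1-\tau/2)^r}{(\tau/2)^r}\le2r(3/\tau)^{r-1}.$$
Classify the good indices by the value $f(i)$ and by a net point nearest to $\nu_i$. There are at most $W$ classes. Pair off the indices within each class, leaving at most one per class unpaired. By (A.5), this gives at least $c_3|J|/8$ disjoint pairs $\{i,j\}$ with $\|\nu_i-\nu_j\|_2\le C\tau$.

For such a pair, write $X_i=x_i\nu_i$ and $X_j=x_j\nu_j$, ordered so that $|x_i|\le|x_j|\le1$. Set $z=e_i-(x_i/x_j)e_j$, or $z=e_i$ if $x_j=0$. Then $\|z\|_1\ge1$ and $Xz=x_i(\nu_i-\nu_j)$. Dividing $z$ by $\|z\|_1$ gives (5).

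Finally, UDP applied to this vector and its support gives $1-\kappa_0\le\Delta\sqrt2\,\|Xz\|_2$. The lower bound on $\Delta$ follows. ∎

### Proof of Theorem 2.1

Apply Theorem 1.2 with $L=a\log(p/n)$, $u=\theta\log(p/n)$ and $\kappa_0=1/8$. Since $X$ is normalized, a union bound gives $\|X^\top\varepsilon\|_\infty\le\lambda/4$ with probability at least $1-1/p$.

On this event, Theorems 2.1–2.4 of [dC] state that $\mathrm{UDP}(S_0,1/8,\Delta)$ implies (6) for both estimators and all $s\le S_0$. The rank hypothesis in those statements is not used in the proofs of these implications. ∎

### Proof of Theorem 2.2

The lower bound uses a standard application of Fano's inequality, in the spirit of [RWY, CD].

**Lemma A.3.** *Suppose that there are $Q$ vectors $z$, with disjoint supports of size at most two, such that $\|z\|_1=1$ and $\|Xz\|_2\le\tau$. Then, for $2\le s\le Q/16$,*
$$\mathcal R_s(X)\ge c\,\tau^{-1}\sigma s\sqrt{\log(Q/s)} .$$

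*Proof.* Form $\lfloor s/2\rfloor$ disjoint groups, each containing $q=\lfloor Q/s\rfloor\ge16$ of the vectors. Pick one vector from each group, uniformly and independently. Let $\beta^\star$ be their sum multiplied by $h=\sigma\sqrt{\log q}/(3\tau)$. This target is $s$-sparse.

Given an estimator $\hat\beta$ and a group, guess the vector $z$ for which $hz$ is closest to $\hat\beta$ in $\ell_1$-norm on the coordinates of that group. A wrong guess forces an error of at least $h$ on those coordinates.

Condition on the choices in the other groups. The $q$ possible laws of $y$ then have pairwise Kullback–Leibler divergences at most $2h^2\tau^2/\sigma^2\le\frac14\log q$. By Fano's inequality, the guess is wrong with probability at least
$$1-\frac14-\frac{\log2}{\log q}\ge\frac12.$$
Summing over the groups gives $\mathcal R_s(X)\ge\lfloor s/2\rfloor h/2$. ∎

For (ii), use the vectors of Theorem 1.3. By (4), $u\le c_\star\log(p/s)$. Their number $Q$ therefore satisfies
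$$Q/s\ge c\,(p/s)^{1-c_\star}\ge\max\{16,\sqrt{p/s}\}$$
when $c_\star$ is small enough. Lemma A.3 gives the claim.

For (i), let $\hat\beta$ minimize $\|y-X\beta\|_2$ over the $s$-sparse vectors, and put $\gamma=\hat\beta-\beta^\star$. Since $2s\le k/4$, inequality (3) gives
$$\|\gamma\|_1\le\sqrt{2s}\,\|\gamma\|_2\le2\sqrt{2s}\,(1+\sqrt L)\,\|X\gamma\|_2 .$$
Let $P_S$ be the orthogonal projection onto the span of the columns indexed by $S$. By optimality, $\|X\gamma\|_2^2\le2\langle\varepsilon,X\gamma\rangle$. Hence $\|X\gamma\|_2\le2\max_{|S|=2s}\|P_S\varepsilon\|_2$. By Gaussian concentration and a union bound, the expectation of this maximum is at most $C\sigma\sqrt{s\log(p/s)}$.

Finally, $\Gamma$ contains a nonzero vector supported on $n+1$ coordinates, so $k\le n+1$. Thus $L\ge1/2$ and $1+\sqrt L\le3\sqrt L$, which proves (i). ∎

## References

[BdA] M. Barré and A. d'Aspremont, *An $M^*$ proxy for sparse recovery performance*, arXiv:1810.02748.

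[BRT] P. Bickel, Y. Ritov and A. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Statist. 37 (2009).

[BT] J. Bourgain and L. Tzafriri, *Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis*, Israel J. Math. 57 (1987).

[CCW] J. Cahill, X. Chen and R. Wang, *The gap between the null space property and the restricted isometry property*, Linear Algebra Appl. 501 (2016).

[CD] E. Candès and M. Davenport, *How well can we estimate a sparse vector?*, Appl. Comput. Harmon. Anal. 34 (2013).

[CM] J. Cahill and D. Mixon, *Robust width: a characterization of uniformly stable and robust compressed sensing*, arXiv:1408.4409.

[CT] E. Candès and T. Tao, *The Dantzig selector: statistical estimation when $p$ is much larger than $n$*, Ann. Statist. 35 (2007).

[dC] Y. de Castro, *A remark on the lasso and the Dantzig selector*, arXiv:1108.5533.

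[DS] K. Davidson and S. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces I, North-Holland, 2001.

[GG] A. Garnaev and E. Gluskin, *The widths of a Euclidean ball*, Dokl. Akad. Nauk SSSR 277 (1984).

[Go] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988.

[Ka] B. Kashin, *The widths of certain finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).

[Kl] B. Klartag, *On convex perturbations with a bounded isotropic constant*, Geom. Funct. Anal. 16 (2006).

[KPZ] A. Koldobsky, G. Paouris and M. Zymonopoulou, *Isomorphic properties of intersection bodies*, J. Funct. Anal. 261 (2011).

[KT] B. Kashin and V. Temlyakov, *A remark on compressed sensing*, Math. Notes 82 (2007).

[KW] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math. 12 (1960).

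[NY] A. Naor and P. Youssef, *Restricted invertibility revisited*, arXiv:1601.00948.

[Pi] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[RWY] G. Raskutti, M. Wainwright and B. Yu, *Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls*, IEEE Trans. Inform. Theory 57 (2011).

[Ti] R. Tibshirani, *Regression shrinkage and selection via the lasso*, J. Roy. Statist. Soc. Ser. B 58 (1996).

[vdGB] S. van de Geer and P. Bühlmann, *On the conditions used to prove oracle results for the Lasso*, Electron. J. Stat. 3 (2009).
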